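# Mismatched Reconstruction in Compressed Sensing: Gauss–Bernoulli Belief Propagation, an Invariant Cone, and Seeding Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krzakala, Mézard, Sausset, Sun and Zdeborová predicted that belief propagation with a Gauss–Bernoulli model, run on seeding matrices, reconstructs a sparse signal at every measurement rate above its density $\rho_0$, even when the model is wrong. We prove this for Gaussian band matrices, in the limit of large size followed by many iterations. The non-zero entries of the signal may have any law with a finite second moment and some finite negative moment. The model parameters may be fixed, or learned within a compact set. With a wide band and noise of known, sufficiently small variance, the error is to first order at most that of least squares with known support on a homogeneous matrix. Using other block matrices we remove the negative moment and show that $\rho_0$ is the exact noiseless threshold of the algorithm. The main tool replaces the Nishimori identity by an inequality between the true and the estimated error, which holds at all times on every block matrix.

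## I. Introduction

### A. Background

In compressed sensing one observes $y=Fs+\xi$. The signal $s\in\mathbb R^N$ has a fraction $\rho_0$ of non-zero entries, the matrix $F$ has $M=\alpha N$ rows, and $\xi$ is white Gaussian noise of variance $\Delta_0$. Without noise, and for non-zero entries with a density, the information-theoretic threshold is $\alpha=\rho_0$ [3].

Krzakala et al. [1,2] proposed to reach this threshold by running belief propagation (BP) on seeding, or spatially coupled, matrices. Donoho, Javanmard and Montanari [5] proved that this works when the algorithm is given the law of the signal.

That law is rarely available, and Sec. VI of [1] makes a stronger claim. A Gauss–Bernoulli model should suffice even for signals that look nothing like it. The evidence was numerical, supported by the divergence of a replica free entropy. To our knowledge the claim has not been proved.

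The difficulty is that BP carries its own estimate $V$ of its mean-squared error $E$, and uses $V$ to set thresholds and to weight measurements. With the right model, the Nishimori condition gives $E=V$, and the density evolution is a monotone recursion with one variable per block. With a wrong model there are two variables per block and no comparison principle. An overconfident block, with $V\ll E$, mistakes noise for signal and is also trusted by its neighbours. One must rule out a build-up of overconfidence while the reconstruction front slowly advances.

### B. Main results

Throughout, $N\to\infty$ is taken first, and the signal law has a finite second moment. Hypothesis (H) below adds that $|s|^{-\beta}$ is integrable over the non-zero entries for some $\beta>0$.

- **A substitute for the Nishimori condition.** Under (H) there is a constant $r_*$ such that $E\le r_*V$ in every block, at every iteration and for every block matrix, provided BP does not underestimate the measurement noise (Secs. III and IV A).

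- **Noiseless measurements.** Under (H), BP reconstructs the signal at every rate $\alpha>\rho_0$ on band matrices with the type (ii) profile of [1]. The width of the band need not grow as $\alpha\to\rho_0$, and one design serves all laws that obey the same moment bound (Theorem 1).

- **Noisy measurements.** Under (H), on wide bands of bulk rate $\alpha_b$, BP tolerates a known noise variance up to $e^{-C/(\alpha_b-\rho_0)}$. Its error is then at most $\rho_0\Delta_0/(\alpha_b-\rho_0)$, up to higher-order terms (Theorem 2).

- **Arbitrary signals.** Without (H), every rate $\alpha>\rho_0$ is still achieved in the noiseless case by some block matrix, and no rate $\alpha<\rho_0$ is (Theorem 3). The matrices used here are not banded.

- **Scope.** The matrix entries are Gaussian, and learned parameters are confined to a compact set. We do not locate the exact threshold at positive noise. The only external result that the proofs rely on is the state evolution theorem of [10], stated in Appendix A.

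A *block matrix* is built as follows. The $N=Ln$ coordinates are split uniformly at random into $L$ blocks of size $n$. There are finitely many row blocks, and row block $q$ has $\lfloor\alpha_qn\rfloor$ rows. The entries are independent centred Gaussians, with variance $J_{qp}/n$ in block $(q,p)$. The array $J$ has no zero row or column. The rate is $\alpha=L^{-1}\sum_q\alpha_q$.

A *band matrix* has a profile of positive numbers $J_0,\dots,J_{W-1}$ and a bulk rate $\alpha_b$. Its row blocks are $q=1,\dots,L+W-1$, all with $\alpha_q=\alpha_b$. We set $J_{qp}=J_{q-p}$ if $0\le q-p<W$, and $J_{qp}=0$ otherwise. Its rate is
$$\alpha=\alpha_b\Big(1+\frac{W-1}{L}\Big),$$
which tends to $\alpha_b$ as $L\to\infty$. The seed consists of the boundary rows, which involve few blocks of the signal. This boundary differs from that of [1], where the first row block is enlarged and the band is truncated.

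### C. Related works

- Spatial coupling was introduced into compressed sensing by Kudekar and Pfister [4]. The algorithm and its two-parameter density evolution are taken from [1,2].

- The proofs of threshold saturation in [5,6] use the posterior mean under the true law. The general results of [7,8] concern monotone scalar recursions, and Sec. IV C adapts their shift argument. One could restore a scalar recursion by changing the algorithm so that it estimates its error from the residuals. We analyze the iteration of [1] without this change.

- State evolution is due to Bayati and Montanari [9], and for coupled matrices to Javanmard and Montanari [10]. Parameter learning was proposed in [2,11]. Kamilov et al. [12] proved state evolution with learning, and consistency for well-specified models, on homogeneous matrices.

- Reeves and Gastpar [13] showed that iid matrices need $\alpha-\rho_0\ge c/\ln(1/\Delta_0)$ for accurate support recovery of Gauss–Bernoulli signals, whatever the decoder. The gap required in Theorem 2 has this order.

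- The column weights of Sec. V follow the power allocation used for sparse superposition codes [14]. Xu and Cho [15] used unequal column norms to improve reweighted $\ell_1$ minimization.

## II. Belief propagation with a Gauss–Bernoulli model

### A. The signal and its model

The signal is any deterministic sequence of vectors whose empirical law converges weakly, together with its second moment, to
$$P_0=(1-\rho_0)\delta_0+\rho_0\phi_0,\qquad 0<\rho_0<1,\quad \phi_0(\{0\})=0 .$$
Signals with iid entries of finite variance satisfy this almost surely. Our additional hypothesis is
$$\int\big(s^2+|s|^{-\beta}\big)\,\phi_0(ds)\le S\quad\text{for some }\beta\in(0,1],\ S<\infty. \tag{H}$$
It holds, for example, for every bounded density of finite variance and for every law with finitely many values.

The model is $(1-\rho)\delta_0+\rho\,\mathcal N(m,\sigma^2)$. Its parameter $\theta=(\rho,m,\sigma^2)$ lies in a fixed compact set $\Theta\subset(0,1)\times\mathbb R\times(0,\infty)$. No relation between $\Theta$ and $P_0$ is assumed.

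Suppose that a variable drawn from the model is observed as $R$, in Gaussian noise of variance $v$ (denoted $\Sigma^2$ in [1]). Put
$$b=\frac{\sigma^2}{\sigma^2+v},\qquad u=bR+(1-b)m,\qquad \Lambda=\ln\frac{1-\rho}{\rho}+\frac{m^2}{2\sigma^2}+\frac12\ln\Big(1+\frac{\sigma^2}{v}\Big).$$
The posterior probability of a non-zero value is $\pi=(1+e^{\Lambda-u^2/(2bv)})^{-1}$. With $\bar\pi=1-\pi$, the posterior mean and variance are
$$f_a=\pi u,\qquad f_c=\pi bv+\pi\bar\pi u^2=v\,\partial_Rf_a. \tag{1}$$

We have $\bar\pi u^2\le 2bv(\Lambda_++1)$, $bv\le\sigma^2$ and $v\ln(1+\sigma^2/v)\le\sigma^2$. Hence
$$0<f_c\le B \tag{2}$$
for a constant $B$ depending only on $\Theta$. We take $B$ larger than the variance of the model as well.

### B. The TAP iteration and parameter learning

The algorithm assumes a noise variance $\Delta$. It starts with $a_i^0$ and $c_i^0$ equal to the mean and variance of the model. For $i$ in block $p$ and $\mu$ in block $q$, it computes
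$$
\begin{aligned}
\tilde V_q^t&=\Delta+\sum_pJ_{qp}\,\frac1n\sum_{i\in p}c_i^t,&
z_\mu^t&=y_\mu-(Fa^t)_\mu+\frac{\tilde V_q^t-\Delta}{\tilde V_q^{t-1}}\,z_\mu^{t-1},\\
\frac1{v_p^t}&=\sum_q\frac{\alpha_qJ_{qp}}{\tilde V_q^t},&
R_i^t&=a_i^t+v_p^t\sum_q\sum_{\mu\in q}\frac{F_{\mu i}z_\mu^t}{\tilde V_q^t},\\
a_i^{t+1}&=f_a(v_p^t,R_i^t),& c_i^{t+1}&=f_c(v_p^t,R_i^t).
\end{aligned}\tag{3}
$$
The last term of $z^t$ is absent at $t=0$. These are the block TAP equations of [1, Sec. III C].

Step $t$ uses a parameter $\theta^t\in\Theta$. We allow $\theta^{t+1}$ to be any continuous $\Theta$-valued function of $\theta^t$ and of the averages of $\pi_i$, $a_i$ and $a_i^2+c_i$. This covers fixed parameters. It also covers the expectation maximization updates of $(\rho,m,\sigma^2)$ in [1], damped or not, followed by projection onto a box $\Theta$.

### C. Density evolution

Let $s\sim P_0$ and $Z\sim\mathcal N(0,1)$ be independent, and set $R=s+\tau Z$. Define
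$$\mathcal E(v,\tau)=\mathbb E\,(f_a(v,R)-s)^2,\qquad \mathcal V(v,\tau)=\mathbb E\,f_c(v,R),\qquad r=\tau^2/v .$$
Thus $r$ is the ratio of the true noise variance to the assumed one. The density evolution is
$$
\begin{aligned}
\tilde V_q^t&=\Delta+\sum_pJ_{qp}V_p^t,&\tilde E_q^t&=\Delta_0+\sum_pJ_{qp}E_p^t,\\
\frac1{v_p^t}&=\sum_q\frac{\alpha_qJ_{qp}}{\tilde V_q^t},& r_p^t&=\sum_q\frac{v_p^t\alpha_qJ_{qp}}{\tilde V_q^t}\,\frac{\tilde E_q^t}{\tilde V_q^t},\\
V_p^{t+1}&=\mathcal V(v_p^t,\tau_p^t),&E_p^{t+1}&=\mathcal E(v_p^t,\tau_p^t),
\end{aligned}\tag{4}
$$
where $(\tau_p^t)^2=r_p^tv_p^t$. Initially $E^0_p=\mathbb E(s-\rho m)^2$, and $V_p^0$ is the variance of the model. In the learning rule, averages become expectations. All quantities in (4) are positive, and $r_p^t$ is a convex combination of the ratios $\tilde E_q^t/\tilde V_q^t$.

**Proposition 1.** *For every block matrix, every $t$ and every $p$, the error $n^{-1}\sum_{i\in p}(a_i^t-s_i)^2$ converges in probability to $E_p^t$ as $n\to\infty$.*

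The proof is in Appendix A. We say that BP *reconstructs* the signal if $E_p^t\to0$ as $t\to\infty$ for every $p$. The arguments below apply to (4) with an arbitrary sequence $\theta^t\in\Theta$.

## III. A substitute for the Nishimori condition

In this section $c$ and $C$ are positive constants that depend only on $\rho_0$, $\Theta$ and a bound on $\mathbb Es^2$. Where (H) is assumed, they may also depend on $\beta$ and $S$.

### A. The drift of the ratio $E/V$

Let $D=\mathcal E-r\mathcal V$, so that denoising changes the ratio from $r$ to $r+D/\mathcal V$. Gaussian integration by parts and (1) give
$$r\mathcal V=\tau\,\mathbb E[Z(f_a-s)]. \tag{5}$$
Therefore $D=\mathbb E[(R-f_a)(s-f_a)]$.

Write $f_a=u-\psi(u)$, where $\psi(u)=u\bar\pi(u)$ is an odd function. We have
$$R-u=(1-b)(R-m)=\frac v{\sigma^2}(u-m),\qquad s-u=(1-b)(s-m)-b\tau Z .$$
Expanding the product gives
$$D=D_1+D_2+D_3-T, \tag{6}$$
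where
$$
\begin{aligned}
D_1&=(1-b)^2\big[\mathbb E(s-m)^2-r\sigma^2\big],&D_2&=\mathbb E[s\,\psi(u)],\\
D_3&=\frac v{\sigma^2}\,\mathbb E[(u-m)\psi(u)],&T&=\mathbb E[\pi\bar\pi u^2].
\end{aligned}
$$

The dangerous term is $D_2$, which comes from small entries that BP sets to zero. Two terms oppose it. The Gaussian part of the model contributes $D_1$, and zero entries that noise pushes to the decision threshold contribute to $T$. We will see that, under (H), one of the two always wins when $r$ is large.

### B. Estimates valid for every signal

For small $v$ put
$$\ell=\ln(1/v),\qquad \lambda^2=2bv\Lambda,\qquad w^2=\lambda^2+\tau^2 .$$
Here $\lambda$ is the decision threshold, since $\pi=1/2$ at $|u|=\lambda$. As $v\to0$, we have $\lambda^2/(v\ell)\to1$ uniformly on $\Theta$. By "small $v$" we always mean small enough that
$$b\ge\tfrac12,\qquad 3v\le \tfrac12v\ell\le\lambda^2\le2v\ell\le1,\qquad(1-b)|m|\le\lambda/4 .$$
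Let $\nu(\lambda)=\mathbb E[\min(1,\lambda/|s|);\,s\ne0]$. It tends to zero with $\lambda$.

**Lemma 1.** *For small $v$, all $\tau>0$ and all $\theta\in\Theta$, the following hold.*

*(a) $f_c\le C\lambda^2$ everywhere, and $f_c\le Cv^{9/8}$ where $|u|\le\lambda/2$.*

*(b) $\mathcal V\ge bv\,(\rho_0-C\nu(\lambda))$ and $\mathbb E[f_c;\,s\neq0]\le\rho_0v+C\lambda^2\nu(\lambda)$.*

*(c) $|D_2|\le C\lambda^3w^{-2}\,\mathbb E\big[|s|\,e^{-s^2/(32w^2)}\big]$ and $|D_3|\le Cv\lambda^2/w$.*

*(d) $T\ge c\,(v\lambda/\tau)\,e^{-8\lambda^2/\tau^2}$.*

*Proof.* We have $\pi/\bar\pi=e^{(u^2-\lambda^2)/(2bv)}$. For $|u|\ge2\lambda$ this gives $\bar\pi\le e^{-3u^2/(8v)}\le e^{-u^2/\lambda^2}$. For $|u|\le\lambda/2$ it gives $\pi\le e^{-3\lambda^2/(8v)}$. Thus
$$\bar\pi\le e^{4-u^2/\lambda^2}\ \text{ for all }u,\qquad \pi\le v^{3/16}\ \text{ for }|u|\le\lambda/2. \tag{7}$$
By (1), $f_c\le C\lambda^2\pi$, and (a) follows.

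Given $s$, we have $u=\bar u+b\tau Z$ with $\bar u=bs+(1-b)m$. We use the formula
$$\mathbb E_Z\,e^{-(\bar u+\varsigma Z)^2/(2\lambda^2)}=\frac{\lambda}{\sqrt{\lambda^2+\varsigma^2}}\exp\Big(-\frac{\bar u^2}{2(\lambda^2+\varsigma^2)}\Big). \tag{8}$$
The right side is at most $\min(1,\lambda/|\bar u|)$, and $|\bar u|\ge|s|/4$ when $|s|\ge\lambda$. With (7), this gives
$$\mathbb E[\bar\pi;\,s\ne0]\le C\nu(\lambda),\qquad \mathbb E[\bar\pi u^2;\,s\ne0]\le C\lambda^2\nu(\lambda).$$
Since $bv\pi\le f_c\le v+\bar\pi u^2$, we obtain (b).

By (7), $|\psi(u)|(1+|u|)\le C\lambda e^{-u^2/(2\lambda^2)}$. Formula (8) then gives the bound on $D_3$. For $D_2$ we claim that
$$|\mathbb E_Z\,\psi(u)|\le C\lambda^3w^{-2}e^{-\bar u^2/(4w^2)}. \tag{9}$$
If $\tau\le\lambda$, this follows from (8) in the same way.

If $\tau>\lambda$, we use the oddness of $\psi$. Its primitive $\Psi(u)=-\int_u^\infty\psi$ is even and satisfies $|\Psi(u)|\le C\lambda^2e^{-u^2/\lambda^2}$. Integration by parts gives $\mathbb E_Z\psi(u)=\mathbb E_Z[Z\Psi(u)]/(b\tau)$. Bound $|z|e^{-z^2/2}$ by $Ce^{-z^2/4}$ and apply (8) with $\varsigma^2=2b^2\tau^2$. This proves (9). Since $s^2\le8\bar u^2+\lambda^2$, part (c) follows.

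For (d), keep only the event that $s=0$ and $u\in[\lambda-v/\lambda,\lambda]$. On this interval $u\ge\lambda/2$ and $0\le(\lambda^2-u^2)/(2bv)\le2$, so $\pi\bar\pi u^2\ge c\lambda^2$. Given $s=0$, the density of $u$ there is at least $c\tau^{-1}e^{-8\lambda^2/\tau^2}$. The interval has length $v/\lambda$, which proves (d). ∎

**Lemma 2.** *For each $v_1>0$ there are $c_1>0$ and $r_1<\infty$ such that, for all $v\ge v_1$, $\tau>0$ and $\theta\in\Theta$,*
$$\mathcal V\ge c_1,\qquad \mathcal E\le\max(r,r_1)\,\mathcal V,\qquad D\le r_1B .$$

*Proof.* Here constants may depend on $v_1$. For $v\ge v_1$, $\Lambda$ is bounded above. Hence $\pi\ge c$ and $\mathcal V\ge bv\,\mathbb E\pi\ge c_1$.

Next, $\mathcal E\le2\mathbb Es^2+2\mathbb Eu^2\le C(1+r/v)$, because $b^2\tau^2\le\sigma^4r/v$. So $\mathcal E/\mathcal V\le C+r/2\le\max(r,2C)$ once $v$ exceeds a constant $v_2$.

For $v_1\le v\le v_2$, the function $|\psi(u)|(1+|u|)$ is bounded, and (6) gives $D\le C-cr$. Thus $\mathcal E/\mathcal V=r+D/\mathcal V$ is at most $r$ when $r\ge C/c$, and is bounded otherwise.

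The last inequality of the lemma follows from the second and (2). ∎

### C. The invariant cone

**Proposition 2.** *Assume (H). There are $r_*\ge1$, $A<\infty$ and $\gamma>0$, depending only on $\rho_0,\beta,S,\Theta$, such that $E_p^0\le r_*V_p^0$ and, for all $v,\tau>0$ and $\theta\in\Theta$,*
$$\mathcal E\le\max(r,r_*)\,\mathcal V,\qquad \mathcal E\le r\mathcal V+Av^{1+\gamma}. \tag{10}$$
*If $r\le r_*$, then also*
$$\mathcal V\le g(v):=\min\{B,\ \rho_0v+Av^{1+\gamma}\}. \tag{11}$$

*Proof.* By (H), $\nu(\lambda)\le S\lambda^\beta$ and $\mathbb E[|s|e^{-s^2/(32w^2)}]\le Cw\min(1,w^\beta)$. For small $v$, Lemma 1(c) therefore gives
$$D_2+D_3\le C\,\frac{v\lambda}{w}\big(\ell\min(1,w^\beta)+\lambda\big). \tag{12}$$

Choose $r_0\ge128/\beta$ such that $r_0\sigma^2\ge2\,\mathbb E(s-m)^2$ on $\Theta$. Let $r\ge r_0$, so that $D_1\le-cv\tau^2$. We distinguish three ranges of $\tau$.

- If $\tau\le\lambda$, the right side of (12) is at most $Cv^{1+\beta/4}$. Since $\lambda^2/\tau^2\le2\ell/r$, Lemma 1(d) gives $T\ge cv^{1+16/r}\ge cv^{1+\beta/8}$.

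- If $\lambda<\tau\le v^{1/8}$, the right side of (12) is at most $C(v\lambda/\tau)(\ell v^{\beta/8}+\lambda)$, while $T\ge cv\lambda/\tau$.

- If $\tau>v^{1/8}$, the right side of (12) is at most $Cv^{11/8}\ell^{3/2}$, while $-D_1\ge cv^{5/4}$.

In each range the negative term dominates as $v\to0$. Hence there is $v_1>0$ such that $D\le0$ whenever $v\le v_1$ and $r\ge r_0$.

Now let $r<r_0$ and $v\le v_1$. After decreasing $v_1$, we have $\tau\le\lambda$ and, by Lemma 1(b), $\mathcal V\ge\rho_0v/4$. By (6) and (12), $D\le Cv^{1+\beta/4}$. Therefore $\mathcal E/\mathcal V\le r_0+C$.

Lemma 2 covers $v\ge v_1$. This proves the first inequality in (10) for some $r_*\ge1$, which we enlarge so that $E_p^0\le r_*V_p^0$.

Set $\gamma=\min\{\beta/4,\,1/(128r_*)\}$. We have shown that $D\le Cv^{1+\gamma}$ for $v\le v_1$, and Lemma 2 gives $D\le r_1B$ otherwise. The second inequality in (10) follows for large $A$.

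Finally, let $r\le r_*$ and let $v$ be small. Then
$$\mathbb P(|u|>\lambda/2\mid s=0)\le\mathbb P(\tau|Z|>\lambda/4)\le2v^{1/(64r_*)} .$$
Parts (a) and (b) of Lemma 1 give
$$\mathcal V\le\rho_0v+C\lambda^{2+\beta}+Cv^{9/8}+C\lambda^2v^{1/(64r_*)}\le\rho_0v+Cv^{1+\gamma}.$$
Since $\mathcal V\le B$ always, enlarging $A$ gives (11) for all $v$. ∎

## IV. Seeding matrices with a mismatched model

### A. Why does seeding survive the mismatch?

Assume (H) and $\Delta_0\le\Delta$, and take any block matrix. Suppose that $E_p^t\le r_*V_p^t$ for all $p$. Then $\tilde E_q^t\le r_*\tilde V_q^t$ for all $q$. Each $r_p^t$ is a convex combination of the ratios $\tilde E_q^t/\tilde V_q^t$, so $r_p^t\le r_*$. By (10), $E_p^{t+1}\le r_*V_p^{t+1}$.

Induction and (11) now give, for all $p$ and $t$,
$$E_p^t\le r_*V_p^t,\qquad r_p^t\le r_*,\qquad V_p^{t+1}\le g(v_p^t). \tag{13}$$

The last inequality involves only the variables $V$. The function $g$ is nondecreasing, with slope $\rho_0$ at the origin. So the mismatched evolution is dominated by a monotone one, in which perfect reconstruction is locally stable whenever $\alpha_b>\rho_0$. The mismatch affects only the size of the barrier that the seed must cross. Since $g$ does not depend on the matrix, we may choose the matrix afterwards.

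### B. Noiseless measurements

The profile $(J,1,\dots,1)$ is the type (ii) design of [1], with one weak coupling ahead of the front.

**Theorem 1.** *Assume (H) and $\Delta=\Delta_0=0$. There are positive constants $W_0,c_0,\gamma$, depending only on $\rho_0,\beta,S,\Theta$, with the following property. Let*
$$\alpha_b>\rho_0,\qquad W\ge W_0,\qquad 0<J\le\min\{1,\ c_0(\alpha_b-\rho_0)^{1/\gamma}\}.$$
*Then, for every $L$, BP reconstructs the signal on the band matrix with profile $J_0=J$, $J_1=\dots=J_{W-1}=1$. In particular every total rate $\alpha>\rho_0$ is achieved.*

*Proof.* Let $H_W=\sum_{k=3}^W1/k$. Choose $W_0\ge3$ and $c_0$ so that the assumptions imply
$$A\Big(\frac B{\rho_0H_W}\Big)^\gamma\le\frac{\rho_0}4,\qquad A\Big(\frac{JB}{\rho_0}\Big)^\gamma<\alpha_b-\rho_0 .$$

We prove $V_p^t\to0$ by induction on $p$. Suppose this holds for all earlier blocks. Let $V=\limsup_tV_p^t$ and $v=\limsup_tv_p^t$, and suppose that $V>0$.

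The earlier blocks contribute nothing in the limit. Thus the upper limit of $\tilde V^t_p$ is at most $JV$, and that of $\tilde V^t_{p+1}$ is at most $V+JB$. For $2\le k<W$, that of $\tilde V^t_{p+k}$ is at most $(k+1)B$. By (4) and (13),
$$\frac1v\ge\alpha_b\Big(\frac1V+\frac1{V+JB}+\frac{H_W}B\Big),\qquad \frac Vv\le\rho_0+Av^\gamma .$$

If $V\ge JB$, the first inequality gives $V/v\ge3\alpha_b/2$ and $v\le B/(\rho_0H_W)$. The second then gives $V/v\le5\rho_0/4$, a contradiction.

If $V<JB$, the first inequality gives $V/v\ge\alpha_b$ and $v\le JB/\rho_0$. The second then gives $V/v<\alpha_b$, again a contradiction.

Hence $V_p^t\to0$ for every $p$, and $E_p^t\to0$ by (13). Given $\alpha>\rho_0$, take $W=W_0$ and $L$ so large that $\alpha_b=\alpha L/(L+W-1)$ exceeds $\rho_0$. ∎

### C. Noisy measurements

We now normalize the profile by $\sum_kJ_k=1$. Bulk rows then have the same mean squared norm as the rows of a homogeneous matrix with entries of variance $1/N$.

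**Theorem 2.** *Assume (H). There are positive constants $C_*,\gamma$, depending only on $\rho_0,\beta,S,\Theta$, with the following property. Let $\rho_0<\alpha_b\le1$ and $\Delta_*=e^{-C_*/(\alpha_b-\rho_0)}$. For every band matrix with $\sum_kJ_k=1$ and $\max_kJ_k\le\Delta_*$, and for all $0\le\Delta_0\le\Delta\le\Delta_*$,*
$$\limsup_{t\to\infty}\,\max_pE_p^t\le\frac{\rho_0}{\alpha_b-\rho_0}\,\Delta_0+\Delta^{1+\gamma/2}.$$

The first term is the asymptotic error of least squares with known support on a homogeneous Gaussian matrix of rate $\alpha_b$. It depends neither on $\phi_0$ nor on the model.

*Proof.* Write $\varepsilon=\alpha_b-\rho_0$.

*Step 1: a dominating front.* Define sequences indexed by $p\in\mathbb Z$. Set $x_p^t=0$ for $p\le0$. For $p\ge1$, set $x_p^0=B$ and $x_p^{t+1}=g(1/h_p^t)$, where
$$X_q^t=\sum_kJ_kx_{q-k}^t,\qquad h_p^t=\alpha_b\sum_k\frac{J_k}{\Delta_*+X_{p+k}^t}.$$
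This update preserves order. By (13) and induction, $V_p^t\le x_p^t$ for $1\le p\le L$. Also, $x_p^t$ is nonincreasing in $t$ and nondecreasing in $p$.

Let $x_p,X_q,h_p$ be the limits as $t\to\infty$, and let $x_\infty=\lim_px_p\le B$. Then $x_p=g(1/h_p)$ for $p\ge1$. Exchanging sums of nonnegative terms gives
$$\sum_{p\ge1}h_p(x_p-x_{p-1})=\alpha_b\sum_{q\ge1}\frac{X_q-X_{q-1}}{\Delta_*+X_q}. \tag{14}$$

*Step 2: the front is low.* If $0<x\le x_p$, then $xh_p\le\rho_0+Ah_p^{-\gamma}$. Either $h_p\le\rho_0/x$ or $h_p^{-\gamma}\le(x/\rho_0)^\gamma$. In both cases
$$h_p\le\frac{\rho_0+A(x/\rho_0)^\gamma}{x}.$$
We also have $h_p\le1/\Delta_*$. Write the left side of (14) as $\sum_p\int_{x_{p-1}}^{x_p}h_p\,dx$. Use the bound $1/\Delta_*$ for $x\le\Delta_*$, and the displayed bound for $x>\Delta_*$. The left side is then at most
$$1+\rho_0\ln(1+x_\infty/\Delta_*)+A(B/\rho_0)^\gamma/\gamma .$$

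On the right side of (14), $X_q-X_{q-1}\le B\max_kJ_k\le B\Delta_*$. That side is therefore at least
$$\alpha_b\int_0^{x_\infty}\frac{dX}{(1+B)\Delta_*+X}\ge\alpha_b\ln(1+x_\infty/\Delta_*)-\ln(1+B).$$
Comparing the two bounds, we get $\Delta_*+x_\infty\le\Delta_*e^{C_1/\varepsilon}$, where $C_1$ does not depend on $\varepsilon$ or $C_*$.

*Step 3: contraction.* Write $V^t$, $v^t$ and $r^t$ for the maxima over $p$. By (4), $\alpha_bv^t\le\Delta+V^t$. Step 2 gives $v^t\le2\rho_0^{-1}e^{-(C_*-C_1)/\varepsilon}$ for large $t$.

Choose $C_*$ so large that this implies $A(v^t)^\gamma\le\varepsilon/2$, for every $\varepsilon\in(0,1)$. Then eventually
$$\alpha_bv^{t+1}\le\Delta+(\alpha_b-\varepsilon/2)\,v^t,$$
so $\limsup_tv^t\le2\Delta/\varepsilon$. If $\Delta=0$, the theorem follows from (13).

*Step 4: the final error.* Let $\Delta>0$ and $\zeta=A(3\Delta/\varepsilon)^\gamma$. Since $\Delta\le e^{-C_*/\varepsilon}$, a further increase of $C_*$ ensures that $\zeta\le\varepsilon^2\Delta^{\gamma/2}/6\le\varepsilon/2$.

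Let bars denote upper limits of the maxima over $p$. By (13), $\bar V\le(\rho_0+\zeta)\bar v$. Together with $\alpha_b\bar v\le\Delta+\bar V$, this gives
$$\bar v\le\frac\Delta{\varepsilon-\zeta},\qquad \bar V\le\frac{(\rho_0+\zeta)\Delta}{\varepsilon-\zeta}.$$

By (10), $E_p^{t+1}\le r^tV_p^{t+1}+\zeta v^t$ for large $t$. Inserting this in (4) gives
$$\bar r\le\max_{0\le X\le B}\frac{\Delta_0+\zeta\bar v+\bar rX}{\Delta+X}.$$
Since $\bar r$ is finite, $\bar r\Delta\le\Delta_0+\zeta\bar v$. Consequently
$$\bar E\le\bar r\bar V+\zeta\bar v\le\frac{(\rho_0+\zeta)\Delta_0+\alpha_b\zeta\bar v}{\varepsilon-\zeta}\le\frac{\rho_0\Delta_0}\varepsilon+\frac{6\zeta\Delta}{\varepsilon^2}.$$
The last term is at most $\Delta^{1+\gamma/2}$. ∎

## V. The threshold for arbitrary signals

Without (H), the signal can have enough tiny entries to defeat the estimates of Sec. III C. We therefore let the ratio $r$ grow, and choose a matrix on which it grows too slowly to matter.

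**Theorem 3.** *Let $P_0$ have a finite second moment and density $\rho_0\in(0,1)$, and let $\Delta=\Delta_0=0$.*

*(a) For every $\alpha>\rho_0$ there is a block matrix of rate $\alpha$, depending on $P_0$ and $\Theta$, on which BP reconstructs the signal.*

*(b) BP does not reconstruct the signal on any block matrix of rate $\alpha<\rho_0$.*

Part (b) includes discrete signals, which BP with the right model recovers at any positive rate [5]. In this section constants may depend on $P_0$.

### A. Two more scalar estimates

For $j\in\mathbb Z$, let $I_j$ be the supremum of $D_+/v$ over $e^{-j-1}<v\le e^{-j}$, $\tau>0$ and $\theta\in\Theta$.

**Lemma 3.** *The sums $\sum_{j\le k}I_j$ are finite, and are $o(k)$ as $k\to\infty$.*

*Proof.* By Lemma 2, $D/v\le C/v$ when $v$ is not small. This makes the sum over $j\to-\infty$ converge.

For small $v$, put $\chi(\lambda)=\mathbb E[\min(|s|/\lambda,\lambda/|s|);\,s\ne0]$. Since $w\ge\lambda$,
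$$\frac{\lambda|s|}{w^2}\,e^{-s^2/(32w^2)}\le C\min\Big(\frac{|s|}\lambda,\frac\lambda{|s|}\Big).$$
So (6) and Lemma 1(c) give $D/v\le C\lambda+C\ell\chi(\lambda)$. For large $j$ it follows that
$$I_j\le C\lambda_j+Cj\chi(\lambda_j),\qquad\lambda_j=\sqrt{je^{-j}} .$$

The sequence $\lambda_j$ eventually decreases at a geometric rate. Hence $\sum_j\min(|s|/\lambda_j,\lambda_j/|s|)$ is bounded uniformly in $s\neq0$, and $\sum_j\chi(\lambda_j)<\infty$. Kronecker's lemma gives $\sum_{1\le j\le k}j\chi(\lambda_j)=o(k)$. ∎

Put $\mathsf d=\mathcal V/v$ and $\mathsf e=\mathcal E/\tau^2$. The next bound is of Cramér–Rao type.

**Lemma 4.** *We always have $\mathsf d\le\sqrt{\mathsf e}$. For all $\delta,\delta'>0$ there is $K$ such that*
$$\mathsf d\le\sqrt{(\rho_0+\delta)\,\mathsf e}+\delta'\qquad\text{whenever }\ |\ln v|\ge K(1+r).$$

*Proof.* By (5), $\tau\mathsf d=\mathbb E[Z(f_a-s)]$. The first claim is the Cauchy–Schwarz inequality.

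If $\ln v\ge K$, then $\mathsf d\le Be^{-K}$, which suffices for large $K$.

Suppose instead that $\ell\ge K(1+r)$. Choose $z_0$ with $\mathbb E[Z^2;|Z|>z_0]\le\delta$. By Cauchy–Schwarz, the event $\{s\ne0\}\cup\{|Z|>z_0\}$ contributes at most $\sqrt{(\rho_0+\delta)\mathsf e}$ to $\mathsf d$.

For large $K$ we have $z_0\tau\le\lambda/4$. Lemma 1(a) then gives $\partial_Rf_a\le Cv^{1/8}$ for $|R|\le z_0\tau$. By the symmetry of $Z$, the remaining event contributes at most
$$\tau^{-1}\,\mathbb E\big[Z\,(f_a(v,\tau Z)-f_a(v,0));\ |Z|\le z_0\big]\le Cv^{1/8}\le\delta' .\qquad∎$$

### B. Reconstruction above the density

We prove Theorem 3(a). Choose $\delta\in(0,1)$ and $L$ such that
$$\kappa:=\frac{\alpha(1-\delta)^2}{\rho_0+\delta+1/L}>1 .$$
Take a single row block, with $\alpha_1=\alpha L$ and $J_{1p}=e^{-(p-1)\Gamma}/L$. The strongest block acts as the seed. We choose $\Gamma$ last, and no constant below depends on it.

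In (4), all blocks now share the ratio $r^t=\tilde E^t/\tilde V^t$. Moreover $v_p^t=e^{(p-1)\Gamma}v^t$, where $v^t=\tilde V^t/\alpha\le B/\alpha$. Let $\langle\cdot\rangle$ denote the average over blocks at step $t$, and put $Q^t=r^t/v^t$. Then
$$v^{t+1}=\frac{\langle \mathsf d\rangle}\alpha v^t,\qquad r^{t+1}=r^t+\frac{\langle D/v\rangle}{\langle \mathsf d\rangle},\qquad Q^{t+1}=\frac{\alpha\langle \mathsf e\rangle}{\langle \mathsf d\rangle^2}\,Q^t. \tag{15}$$
Lemmas 1(b) and 2, applied to the first block, give $\langle \mathsf d\rangle\ge c_2>0$. In particular $v_p^t\ge e^{-C(t+1)}$.

Take $K$ from Lemma 4 with $\delta'=\delta c_2$. Call step $t$ *regular* if $|\ln v_p^t|\ge K(1+r^t)$ for all blocks but at most one. At a regular step, Lemma 4 and Cauchy–Schwarz give
$$(1-\delta)\langle \mathsf d\rangle\le\sqrt{(\rho_0+\delta+1/L)\langle \mathsf e\rangle},$$
and therefore $Q^{t+1}\ge\kappa Q^t$.

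*The ratio grows sublinearly.* Suppose that steps $0,\dots,t-1$ are regular. Let $\hat r$ be the maximum of $r^0,\dots,r^t$, attained at time $t_2$. If $\hat r>2r^0$, let $t_1<t_2$ be the last time before $t_2$ with $r^{t_1}\le\hat r/2$. For $t_1<i<i'\le t_2$,
$$\frac{v^{i'}}{v^i}=\frac{r^{i'}}{r^i}\,\frac{Q^i}{Q^{i'}}\le2\kappa^{-(i'-i)} .$$
So between times $t_1$ and $t_2$, each $v_p^i$ visits each interval $(e^{-j-1},e^{-j}]$ a bounded number of times. Summing the increments of $r$ in (15) gives
$$\hat r/2\le C\sum_{j\le C(t+1)}I_j .$$
By Lemma 3, there is a nondecreasing function $\eta(t)=o(t)$, independent of $\Gamma$, such that $r^t\le\eta(t)$. Since $Q^t\ge c\kappa^t$, it also follows that
$$\ln(1/v^t)\ge\tfrac12t\ln\kappa\qquad\text{if }t\ge t_0, \tag{16}$$
where $t_0$ is independent of $\Gamma$.

*Every step is regular.* Let $t_\Gamma=4L\Gamma/\ln\kappa$. Choose $\Gamma$ so large that $t_\Gamma\ge t_0$ and
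$$2K(1+\eta(t_\Gamma))<\Gamma,\qquad K(1+\eta(t))\le\tfrac14t\ln\kappa\quad\text{for all }t\ge t_\Gamma .$$
Suppose that all steps before $t$ are regular.

- If $t\le t_\Gamma$, the numbers $\ln v_p^t$ are spaced by $\Gamma$. At most one of them lies within $K(1+r^t)$ of zero.
- If $t>t_\Gamma$, then (16) gives $\ln(1/v_p^t)\ge\frac14t\ln\kappa\ge K(1+r^t)$ for every $p$.

In both cases step $t$ is regular, so by induction all steps are. Hence $\tilde E^t=\alpha r^tv^t\le\alpha\eta(t)\kappa^{-t/2}$ for large $t$. It follows that $E_p^t\to0$ for every $p$. ∎

### C. Failure below the density

We prove Theorem 3(b). First we show that $\mathcal E$ is bounded away from zero on $v\ge v_1$, for any $v_1>0$.

The function $f_a$ is increasing in $R$, so $f_a(v,s)$ is a median of $f_a(v,s+\tau Z)$. Thus $\mathcal E\ge\frac12\mathbb E(f_a(v,s)-s)^2$. For $v\ge v_1$ we have $\pi\ge c$ and $1-b\ge c$. The zero entries then give $\mathcal E\ge cm^2$. Since $|f_a(v,s)|\le b|s|+|m|$, we also have $\mathcal E\ge\frac12\mathbb E(c|s|-|m|)_+^2$. These two lower bounds cannot both be small.

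Suppose that BP reconstructs the signal at a rate $\alpha<\rho_0$. Then $v_p^t\to0$ for all $p$. Fix $\rho'\in(\alpha,\rho_0)$. By Lemma 1(b), $V_p^{t+1}\ge\rho'v_p^t$ for large $t$.

From (4) with $\Delta=0$, we have $\sum_pV_p^t/v_p^t=\sum_q\alpha_q=\alpha L$. Therefore
$$\frac1L\sum_p\frac{V_p^t}{V_p^{t+1}}\le\frac\alpha{\rho'}<1 .$$
By the inequality of arithmetic and geometric means, $\prod_pV_p^t$ grows exponentially. This contradicts (2). ∎

## VI. Conclusion

Gauss–Bernoulli belief propagation does not need the right prior to reach the signal density. Under (H), its estimate of its own error is never too small by more than a constant factor, whatever the block matrix. This is enough for a seed to grow. With sufficiently weak noise of known variance, the mismatch does not affect the leading term of our error bound.

Several questions remain open. We do not know whether band matrices suffice without (H). We also do not know whether the coupled threshold at positive noise equals the first-order transition of the mismatched replica free entropy. Our widths are not optimized, so the results do not explain the success of $W=2$ in the experiments of [1]. Finally, the argument uses the Gaussian form of the model through (6), and does not cover mixtures of Gaussians or learning without a projection.

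## Appendix A: Derivation of the density evolution

We use the rectangular form of Theorem 1 of [10]. Let $G$ be an $M\times N$ matrix with independent $\mathcal N(0,1/n)$ entries, with rows and columns divided into blocks as above. The side information $s_i$, $\xi_\mu$ is independent of $G$. Its empirical law in each block converges weakly, together with its second moment. For the signal, this follows from the random choice of the blocks.

Consider matrices $U^t$ and $H^t$, each with a fixed number of columns, defined by
$$U^t=G\,\mathsf f^t-\mathsf g^{t-1}\mathsf B_t^{\top},\qquad H^{t+1}=G^{\top}\mathsf g^t-\mathsf f^t\,\mathsf C_t^{\top},\qquad \mathsf g^{-1}=0,\quad H^0=0 .$$
The row $\mathsf f_i^t$ is a Lipschitz function of $(H_i^t,s_i)$, and the row $\mathsf g_\mu^t$ is a Lipschitz function of $(U_\mu^t,\xi_\mu)$. These functions may depend on $t$ and on the block. The coefficients are
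$$\mathsf B_t=\frac1n\sum_i\frac{\partial\mathsf f_i^t}{\partial H_i^t},\qquad \mathsf C_t=\frac1n\sum_\mu\frac{\partial\mathsf g_\mu^t}{\partial U_\mu^t}.$$

The theorem concerns block averages of test functions of $(U^t_\mu,\xi_\mu)$ or $(H_i^{t+1},s_i)$ that are pseudo-Lipschitz of order two. These averages converge in probability. Their limits are obtained by replacing $U_\mu^t$ and $H_i^{t+1}$ with centred Gaussian vectors, independent of the side information, with covariances $\lim n^{-1}(\mathsf f^t)^\top\mathsf f^t$ and $\lim n^{-1}(\mathsf g^t)^\top\mathsf g^t$. The covariances may be singular, as in the application to spatial coupling in [10].

*Proof of Proposition 1.* Write $F_{\mu i}=\sqrt{J_{qp}}\,G_{\mu i}$. First consider a reference version of (3), in which $\theta^t$, $v_p^t$ and the denominators $\tilde V_q^t$ take their values from (4). The numerator $\tilde V_q^t-\Delta$ stays empirical.

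For $i$ in block $p$ and $\mu$ in block $q$, set
$$z_\mu^t=\xi_\mu+U_{\mu q}^t,\qquad R_i^t=s_i+v_p^tH_{ip}^{t+1},$$
$$\mathsf f_{iq'}^t=\sqrt{J_{q'p}}\,(s_i-a_i^t),\qquad \mathsf g_{\mu p'}^t=\sqrt{J_{qp'}}\,z_\mu^t/\tilde V_q^t .$$
These functions are Lipschitz by (1) and (2). Up to a negligible rounding of the block sizes,
$$(\mathsf B_t)_{qp}=-\sqrt{J_{qp}}\,\frac1n\sum_{i\in p}c_i^t\quad(t\ge1),\qquad(\mathsf C_t)_{pq}=\frac{\alpha_q\sqrt{J_{qp}}}{\tilde V_q^t}.$$
Substituting these coefficients recovers the reference version of (3).

By the theorem and induction on $t$, the residual $z_\mu^t$ has limiting variance $\tilde E_q^t$. Likewise $R_i^t-s_i$ is asymptotically Gaussian and independent of $s_i$, with variance
$$(v_p^t)^2\sum_q\frac{\alpha_qJ_{qp}\tilde E_q^t}{(\tilde V_q^t)^2}=r_p^tv_p^t .$$
This proves (4) for the reference iteration.

It remains to compare the actual iteration with the reference one. We show by induction that their vectors differ by $o(\sqrt n)$ in Euclidean norm, and their scalar coefficients by $o(1)$, in probability.

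The linear steps preserve this property, because $\|F\|_{\rm op}$ is bounded in probability and all limiting denominators are positive. The functions $f_a$, $f_c$ and $\pi$ are Lipschitz in $R$. Their derivatives in $(v,\theta)$ are bounded by $C(1+|R|)$, locally uniformly in $(v,\theta)$. So the denoising step preserves the property as well, and the averages used for learning have the same limits in both iterations. Continuity of the learning rule completes the induction. ∎
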